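# A lower bound on the number of samples for greedy recovery in bounded Riesz bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how many function values the Weak Orthogonal Matching Pursuit (WOMP) with weakness parameter $t$ needs in order to recover all $v$-sparse functions. The dictionary consists of $N$ functions bounded by $1$ and has Riesz constants $R_1\le R_2$. Known results show that, up to logarithmic factors, $Q=t^{-2}R_1^{-4}R_2^2v$ random points suffice. We prove a matching lower bound.

Assume that $v\ge2$, $R_2\le1$, the ratio $R_2/R_1$ is large, and $Q^{C}\le N\le\exp(c(R_2/R_1)^2v)$. We construct a Riesz basis with the following property. For every set of at most $cQ\min(v,\ln N)$ points there are a $v$-sparse function and a realization of the WOMP whose relative error stays above an absolute constant, however many iterations are made. For $t=1$ this realization is the ordinary OMP. In particular, for $R_2=1$ and $R_1^2=1/K$ with large $K$, the OMP may need order $K^2v$ points in a basis where $\ell_1$ minimization needs only $Kv$, up to logarithmic factors.

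## 1. Introduction

This paper is devoted to the limits of sampling recovery by greedy algorithms. We first describe the setting and the known upper bound. Then we formulate the lower bound and discuss its relation to earlier work.

**General setting. Assumptions on the dictionary.** Let $(\Omega,\mu)$ be a probability space, and let $\|\cdot\|_2$ be the norm of $L_2(\Omega,\mu)$. We write $|a|$ for the Euclidean norm of a vector $a$. A system $\Phi_N=\{\varphi_j\}_{j=1}^N$ of real functions belongs to $\mathcal B(R_1,R_2)$ if
$$
\sup_{x\in\Omega}|\varphi_j(x)|\le1,\qquad R_1|a|\le\Big\|\sum_{j=1}^N a_j\varphi_j\Big\|_2\le R_2|a|\quad\text{for all }a\in\mathbb R^N. \tag{1.1}
$$
If the Riesz inequalities are required only for $a$ with at most $s$ nonzero entries, we speak of depth $s$. The set of linear combinations of at most $v$ elements of $\Phi_N$ is denoted by $\Sigma_v(\Phi_N)$. We put
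$$
K:=R_1^{-2},\qquad U:=R_2/R_1,\qquad Q:=t^{-2}KU^2v=t^{-2}R_1^{-4}R_2^2v .
$$
The letters $c,C$ stand for positive absolute constants.

**Motivation. The known upper bound.** Makurin, Malykhin, Ryutin and Temlyakov [MMRT, Theorem 1.1], extending a result of Dai and Temlyakov [DT], proved Lebesgue-type inequalities for the WOMP applied to the values of a function at $m$ random points. They need depth $s=(1+c(t,U))v$ and
$$
m\ge CKs\ln N\,\ln^2(2Ks)\,\big(\ln(2Ks)+\ln\ln N\big). \tag{1.2}
$$
By [T], one may take $c(t,U)$ of order $t^{-2}U^2\ln(U+1)$. Thus (1.2) asks for $Q$ points, up to logarithmic factors.

The conditioning of the system enters this bound twice. It determines the number of iterations, and it determines the number of points spent on each selected element. The second cost is paid for all selected elements, although only $v$ of them belong to the signal. It is natural to ask whether the product of the two costs is an artifact of the proof. We show that it is not.

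The algorithm is used in a *normalized* and in a *plain* (unnormalized) form. Both forms, and the approximants $G_k$, are defined in Section 2.

**Theorem 1.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $t\in(0,1]$, $v\ge2$, $0<C_0R_1\le R_2\le1$, and*
$$
Q^{C_0}\le N\le\exp(c_0U^2v). \tag{1.3}
$$
*Then there is a system $\Phi_N\in\mathcal B(R_1,R_2)$ on a finite set $\Omega$ with the uniform measure such that the following holds. For every set $\xi\subset\Omega$ of*
$$
m\le c_0\,Q\,\min(v,\ln N) \tag{1.4}
$$
*points there are a nonzero $f\in\Sigma_v(\Phi_N)$ and a realization of the WOMP with weakness parameter $t$, applied to $f$ on $\xi$, for which*
$$
\|f-G_k\|_2\ge c_0\|f\|_2\qquad\text{for all }k\ge0. \tag{1.5}
$$
*This holds for the normalized form with equal weights at the points, and for the plain form with arbitrary positive weights. For $t=1$ the realization is the OMP with ties resolved in favor of the least index.*

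We now comment on this theorem.

1. The function $f$ is exactly sparse and there is no noise. Hence (1.5) rules out, for every constant and every stopping rule, a Lebesgue-type inequality that bounds the $L_2(\Omega,\mu)$ error by a best $v$-term error.
2. The points need not be random. They may be chosen with full knowledge of $\Phi_N$.
3. The system is a Riesz basis of its span, so the bound applies to every depth $s$.
4. In the range (1.3), the normalized WOMP succeeds with $CQ\ln N\ln^4Q$ random points (see Section 5). So the powers of $t$, $R_1$, $R_2$ and $v$ in [MMRT] cannot be improved. For $v\ge\ln N$, the factor $\ln N$ cannot be improved either.

The obstruction lies in the algorithm and not in the data.

**Corollary 1.1.** *For every sufficiently large $K$ and every $v\ge2$ there is a system $\Phi_N\in\mathcal B(K^{-1/2},1)$, $N\le(Kv)^C$, with the following properties.*

*(i) For every set of at most $c_0K^2v$ points with equal weights, each of the two forms of the OMP fails, in the sense of (1.5), on some $f\in\Sigma_v(\Phi_N)$.*

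*(ii) With high probability, $\ell_1$ minimization recovers all $f\in\Sigma_v(\Phi_N)$ exactly from $\lceil CKv\ln^3(Kv)\rceil$ independent random points.*

For fixed $v$, the OMP thus needs roughly the square of the number of samples that suffices for $\ell_1$ minimization.

**Earlier lower bounds.** Foster, Karloff and Thaler [FKT] (see also [AS]) and Somani, Gupta, Jain and Netrapalli [SGJN] showed that the OMP may need a number of *iterations* linear in the condition number $U^2$. This shows that the analysis of Zhang [Z] and of Livshitz and Temlyakov [LT] is nearly optimal. It does not bound the number of samples, because a slow algorithm may still finish with the correct answer.

Rauhut [R] proved a lower bound of order $v^{3/2}$ on the number of random Fourier samples when only $v$ iterations are allowed. The bound of order $v\ln v\ln(N/v)$ in [BLLMR] concerns random samples of an orthonormal system and is not specific to greedy algorithms. We are not aware of an earlier result showing that the OMP with an unlimited number of iterations needs a higher power of $K$ than $\ell_1$ minimization.

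Our proof borrows several ideas. Delaying the algorithm by many wrong elements is in the spirit of [FKT] and [SGJN]. The use of a small set missed by the sample appears in [BLLMR]. Comparing a run with a run that is independent of some elements is the method of Tropp and Gilbert [TG]; we use it to prove failure rather than success. The decoupling in Lemma 4.3 is akin to sample compression [LW].

The system is constructed in Section 3. Theorem 1.1 is proved in Section 4 and Corollary 1.1 in Section 5.

## 2. Definitions of the algorithms

Let $\xi\subset\Omega$ be a set of $m$ points with weights $w_x>0$, $\sum_{x\in\xi}w_x=1$. Put
$$
\langle f,g\rangle:=\sum_{x\in\xi}w_xf(x)g(x),\qquad \|g\|_\xi:=\langle g,g\rangle^{1/2}.
$$
The *score* of an element $g$ at $r$ is
$$
S(r,g):=|\langle r,g\rangle|/\omega(g).
$$
Here $\omega(g)=\|g\|_\xi$ in the normalized form and $\omega(g)=1$ in the plain form. An element that vanishes on $\xi$ has score $0$.

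A *design* is a set $\xi$ together with its weights and a form of the algorithm. In the normalized form we always take $w_x=1/m$.

**Weak Orthogonal Matching Pursuit (WOMP).** Start with $G_0=0$ and $r_0=f|_\xi$. For $k\ge1$, as long as some element has a positive score at $r_{k-1}$, do the following.

(1) Select $g_k\in\Phi_N$ with $S(r_{k-1},g_k)\ge t\max_{g\in\Phi_N}S(r_{k-1},g)$.

(2) Let $G_k$ be the linear combination of $g_1,\dots,g_k$ that minimizes $\|f-G_k\|_\xi$.

(3) Put $r_k:=(f-G_k)|_\xi$.

Once the algorithm stops, $G_k$ stays unchanged. The selected elements are linearly independent on $\xi$. Therefore $G_k$ is a well-defined function on $\Omega$, and there are at most $m$ steps. Multiplying the whole dictionary by a positive constant does not affect the algorithm.

By the *run* for $f$ on a subfamily of $\Phi_N$ we mean the algorithm with $t=1$, restricted to this subfamily, with ties resolved by the least index. We often use the following obvious fact: deleting elements that have not been selected in the first $k$ steps does not change these steps.

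## 3. Construction of the system

The system is random and consists of many independent *blocks* and a *base*. A block contains *targets*, *guards* and *decoys*, and the signal is the sum of the targets.

Outside a small set of *spikes*, the signal is also a linear combination of the guards and the decoys. The spikes destroy this relation and give the lower Riesz bound. They can be very rare, because all the guards add up coherently at a spike. If the sample misses the spikes, the algorithm finds the wrong representation.

### 3.1. One block

Put
$$
n:=2\lfloor v/2\rfloor,\qquad \Lambda:=1+600n^{-1}\ln N,\qquad \lambda:=(n\Lambda)^{-1/2}.
$$
Let $H\ge16$ and $\kappa\ge\max(2^{18},\Lambda)$ be numbers to be fixed in Subsection 3.2, and put
$$
D:=2\Big\lceil\frac{\kappa n}{2t^2}\Big\rceil,\qquad p:=\frac{\Lambda}{\kappa H^2D}.
$$
Then $\kappa n\le t^2D\le3\kappa n$, $p\le1/2$ and $\lambda^{-2}\ge600\ln N$.

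Let $\Omega:=\{1,\dots,N^4\}$. A block consists of targets $u_1,\dots,u_n$, guards $\psi_1,\dots,\psi_D$ and decoys $\theta_1,\dots,\theta_n$. First we draw independent fair signs $s_1,\dots,s_{D/2}$ and put $s_{i+D/2}:=-s_i$. Then we define the values independently at each $x\in\Omega$.

With probability $p$ the point $x$ is a spike of the block. In this case we draw a fair sign $\sigma(x)$ and put
$$
\psi_i(x):=\sigma(x)Hs_i,\qquad u_j(x):=\theta_l(x):=0 .
$$
Otherwise we draw, independently of each other:

- a number $b(x)=\pm(\kappa n)^{-1/2}$ with a fair sign;
- independent fair signs $e_1(x),\dots,e_D(x)$;
- two vectors $(\eta_j(x))_{j\le n}$ and $(\zeta_l(x))_{l\le n}$, each uniformly distributed over the vectors of $\{-1,1\}^n$ with zero sum.

At such a point we put $Z:=D^{-1/2}\sum_i s_ie_i$ and
$$
u_j:=\eta_j+b,\qquad \psi_i:=e_i+128tb,\qquad \theta_l:=\zeta_l+8tb+\lambda Z. \tag{3.1}
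$$
Note that $128|b|\le1/4$. Since $\sum_i s_i=0$, outside the spikes we have
$$
\sum_ju_j=nb,\qquad Z=D^{-1/2}\sum_is_i\psi_i,\qquad \frac1n\sum_l\theta_l=8tb+\lambda Z. \tag{3.2}
$$
By Hoeffding's inequality, at any such point
$$
\mathbb P\{\lambda|Z(x)|>1/4\}\le2\exp\big(-1/(32\lambda^2)\big)\le2N^{-18}. \tag{3.3}
$$

**Lemma 3.1.** *There are absolute constants $0<a_1\le1\le a_2$ such that, for every choice of $s$, the covariance matrix of the values of a block at a point has its spectrum in $[a_1/\kappa,a_2]$.*

*Proof.* The values have mean zero. Let $F=\sum\alpha_ju_j+\sum c_i\psi_i+\sum d_l\theta_l$. Put
$$
X=\sum\alpha_j,\qquad Y=\sum c_i,\qquad W=\sum d_l,\qquad V=X+128tY+8tW,
$$
$$
\hat s=D^{-1/2}s,\qquad c'=c+\lambda W\hat s .
$$
Let $\alpha^\circ$ and $d^\circ$ be the vectors $\alpha$ and $d$ with their means subtracted. Outside the spikes,
$$
F=Vb+\sum\alpha_j\eta_j+\sum d_l\zeta_l+\sum c_i'e_i .
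$$
Hence
$$
T:=\mathbb EF(x)^2=(1-p)\Big[\frac{V^2}{\kappa n}+\frac n{n-1}\big(|\alpha^\circ|^2+|d^\circ|^2\big)+|c'|^2\Big]+\frac\Lambda\kappa(c\cdot\hat s)^2 .
$$

For the upper bound, the Cauchy–Schwarz inequality gives $V^2\le C(n|\alpha|^2+\kappa n|c|^2+n|d|^2)$ and $|c'|\le|c|+|d|$. Since also $\Lambda\le\kappa$, we get $T\le C(|\alpha|^2+|c|^2+|d|^2)$.

For the lower bound, note that $|c'|^2\le2T$ and $\lambda W=c'\cdot\hat s-c\cdot\hat s$. Therefore
$$
W^2/n=\Lambda\lambda^2W^2\le2\Lambda|c'|^2+2\Lambda(c\cdot\hat s)^2\le6\kappa T .
$$
Next, $Y=\sum c_i'$, so $t^2Y^2/n\le3\kappa|c'|^2\le6\kappa T$. Also $V^2/n\le2\kappa T$. These three bounds give $X^2/n\le C\kappa T$. It remains to use
$$
|\alpha|^2=|\alpha^\circ|^2+X^2/n,\qquad |d|^2=|d^\circ|^2+W^2/n,\qquad |c|^2\le2|c'|^2+2W^2/n. \qquad\square
$$

### 3.2. The whole system

We now fix
$$
a_3:=\max\big(16,\sqrt{2a_2}\big),\qquad H:=\frac{a_3}{R_2},\qquad \kappa:=\frac{a_1U^2}{2a_3^2},\qquad L:=N^{10^{-8}} .
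$$
By (1.3), $\Lambda\le1+1200c_0U^2$. So the requirement $\kappa\ge\max(2^{18},\Lambda)$ holds if $c_0$ is small and $C_0$ is large.

The numbers $n,\kappa,H,D$ are at most $CQ$, and (1.4) gives $m\le Q^2$. Moreover, $p\le C\Lambda/Q$ and $\Lambda\min(v,\ln N)\le1201\ln N$. Thus, for small $c_0$ and large $C_0$, every $m$ in (1.4) satisfies
$$
n,\kappa,H,D,m\le L,\qquad pm\le\tfrac1{10}\ln N. \tag{3.4}
$$
Since $Q\ge U^4\ge C_0^4$, we may assume from now on that $N$ exceeds any given absolute constant. The phrase "with high probability" refers to $N\to\infty$.

Take $\lfloor N/(2(2n+D))\rfloor\ge N^{0.9}$ independent blocks. Complete them to a family $\Phi'$ of $N$ functions by adding at least $N/2$ *base elements*. The values of the base elements are independent of each other and of the blocks. Each value is distributed as $\frac1{16}$ times a sum of $256$ independent fair signs. It has mean $0$ and variance $1$, is bounded by $16$, and takes $257$ possible values.

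We enumerate $\Phi'$ in a fixed way and put $\Phi_N:=H^{-1}\Phi'$.

**Lemma 3.2.** *With high probability, $\Phi_N\in\mathcal B(R_1,R_2)$.*

*Proof.* By (3.3), with high probability $\lambda|Z|\le1/4$ for all blocks at all non-spike points. Then all elements of $\Phi'$ are bounded by $H$.

Condition on the vectors $s$ of all blocks. The value vectors of $\Phi'$ at the $N^4$ points are then independent and identically distributed. They have mean zero and a block-diagonal covariance matrix $\Gamma$, whose spectrum lies in $[a_1/\kappa,a_2]$ by Lemma 3.1.

All values are always bounded by $\max(H,2+\sqrt D)\le L$. So the Gram matrix $\hat\Gamma$ of $\Phi'$ in $L_2(\Omega,\mu)$ satisfies $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le L^4N^{-2}$, where $\|\cdot\|_F$ is the Frobenius norm. Hence, with high probability, $\|\hat\Gamma-\Gamma\|_F\le N^{-1/2}\le a_1/(2\kappa)$. In this case the spectrum of $H^{-2}\hat\Gamma$ lies in
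$$
\big[a_1/(2\kappa H^2),\,2a_2/H^2\big]\subset[R_1^2,R_2^2]. \qquad\square
$$

## 4. Performance of the WOMP for the constructed system

We work with $\Phi'$. Until the proof of Theorem 1.1, all designs satisfy (1.4) and $m>\frac16\ln N$.

### 4.1. The base dominates random signs

Let $M_0(r)$ be the largest score of a base element at $r$. Let $\varepsilon$ denote a vector of independent fair signs indexed by $\xi$.

**Lemma 4.1.** *With high probability the base has the following property. For every design and every $r\in\mathbb R^\xi$,*
$$
\mathbb P_\varepsilon\{|\langle r,\varepsilon\rangle|>M_0(r)/8\}\le L^{-5}. \tag{4.1}
$$

*Proof.* The restriction $g$ of a base element to $\xi$ takes $257^m$ possible values. Consider the following sets of such vectors:
$$
\mathcal H(a,\tau):=\Big\{g:\ \sum_{x\in\xi}a_xg(x)>\tau,\quad \frac1m\sum_{x\in\xi}g(x)^2\le4\Big\},\qquad a\in\mathbb R^\xi,\ \tau\in\mathbb R .
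$$
Half-spaces in $\mathbb R^m$ have VC dimension $m+1$. By the Sauer–Shelah lemma, for each $\xi$ there are at most $(257^m+1)^{m+1}\le e^{12m^2}$ distinct sets $\mathcal H(a,\tau)$. There are at most $LN^{4L}$ sets $\xi$.

A set of probability at least $N^{-1/2}$ contains no base element with probability at most $\exp(-N^{1/2}/2)$. So, with high probability, every set $\mathcal H(a,\tau)$ of probability at least $N^{-1/2}$, for every $\xi$, contains a base element. Assume that this is the case.

Suppose that (4.1) fails for some design and some $r$. By symmetry, $\langle r,\varepsilon\rangle>M_0(r)/8$ with probability greater than $L^{-5}/2$. A random $g$ is $\frac1{16}$ times a sum of $256$ independent copies of $\varepsilon$. Therefore
$$
\mathbb P\{\langle r,g\rangle>2M_0(r)\}\ge(L^{-5}/2)^{256}=2^{-256}N^{-1.28\cdot10^{-5}} .
$$
On the other hand, Hoeffding's inequality gives
$$
\mathbb P\Big\{\frac1m\sum_{x\in\xi}g(x)^2>4\Big\}\le e^{-m/4000}\le N^{-1/24000}\le N^{-4\cdot10^{-5}} .
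$$
Hence the set $\mathcal H((w_xr(x))_x,2M_0(r))$ has probability at least $N^{-1/2}$, and so it contains a base element $g$. This element has $0<\omega(g)\le2$ in either form of the algorithm. Thus $S(r,g)>M_0(r)$, a contradiction. $\square$

From now on we fix a base with this property. If $r\ne0$, then $\langle r,\varepsilon\rangle\ne0$ with probability at least $1/2$, so (4.1) implies $M_0(r)>0$. Consequently, a run on a family containing the base ends with the zero residual and has at most $m$ nonzero residuals.

### 4.2. A block whose spikes are missed

Fix a design and a block, and put $f:=\sum_ju_j$. Let $E$ be a subfamily of $\Phi'$ that contains the base and no element of this block.

Let $\mathcal A$ be the run for $f$ on the family $E\cup\{\psi_i\}\cup\{\theta_l\}$, and let $M(r)$ be the largest score in this family. The targets are not available in this run. We call the block *$E$-good* if
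$$
t\,S(r,u_j)<M(r)\quad\text{for all }j\text{ and all nonzero residuals }r\text{ of }\mathcal A, \tag{4.2}
$$
and *$E$-bad* otherwise. We call the block *hidden* if none of its spikes lies in $\xi$.

**Lemma 4.2.** *Condition on the elements of $E$ and on the positions of the spikes, and suppose that the block is hidden. Then it is $E$-bad with probability at most $L^{-2}$.*

*Proof.* On $\xi$ the formulas (3.1) and (3.2) hold, and $f=nb$. We introduce auxiliary runs for $f$. Let $\mathcal A_0$ be the run on $E\cup\{\psi_i\}_{i\le D}$, and let $M_1(r)$ be the largest score in this family. For $1\le i\le D$, let $\mathcal A_i$ be the run on the same family with $\psi_i$ deleted. Clearly $M_0\le M_1\le M$.

Consider the following conditions, in which $r$ ranges over the nonzero residuals of the indicated run.

(a) $|\langle r,e_i\rangle|\le M_0(r)/8$ along $\mathcal A_i$, for every $i$.

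(b) $|\langle r,\zeta_l\rangle|\le M_0(r)/8$ along $\mathcal A_0$, for every $l$.

(c) $|\langle r,\eta_j\rangle|\le M_0(r)/8$ along $\mathcal A$, for every $j$.

(d) $\lambda|\langle r,Z\rangle|\le M_1(r)/8$ along $\mathcal A_0$.

(e) $\lambda|Z(x)|\le1/4$ for all $x\in\xi$.

Each of $e_i$, $\zeta_l$, $\eta_j$, restricted to $\xi$, is distributed as $\varepsilon$ and is independent of the run paired with it. By (4.1), conditions (a)–(c) fail with total probability at most $(D+2n)mL^{-5}$.

The run $\mathcal A_0$ and the values of the guards on $\xi$ are independent of $s$. By (3.2),
$$
\langle r,Z\rangle=D^{-1/2}\sum_{i\le D/2}s_i\langle r,\psi_i-\psi_{i+D/2}\rangle .
$$
Since $\omega(\psi_i)\le3/2$, each inner product on the right has modulus at most $3M_1(r)$. By Hoeffding's inequality, (d) fails with probability at most $2m\exp(-1/(576\lambda^2))\le2m/N$.

By (3.3), condition (e) fails with probability at most $2mN^{-18}$. In view of (3.4), the sum of all these probabilities is at most $L^{-2}$.

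Assume now (a)–(e). We prove (4.2). All elements of the block have modulus between $1/2$ and $3/2$ on $\xi$, so their factors $\omega$ lie in $[1/2,3/2]$.

*Step 1: some guard is not yet selected.* Let $r\neq0$ be a residual of $\mathcal A_0$ at a moment when $\psi_i$ has not been selected. Then $r$ is also a residual of $\mathcal A_i$. By (3.1) and (a),
$$
128t|\langle r,b\rangle|\le|\langle r,\psi_i\rangle|+|\langle r,e_i\rangle|\le2M_1(r). \tag{4.3}
$$
Together with (b) and (d) this gives, for every $l$,
$$
S(r,\theta_l)\le2\big(|\langle r,\zeta_l\rangle|+8t|\langle r,b\rangle|+\lambda|\langle r,Z\rangle|\big)\le\tfrac34M_1(r)<M_1(r).
$$
By induction on the step, $\mathcal A$ coincides with $\mathcal A_0$ until either all guards are selected or the residual vanishes. During this period (4.3) gives $t|\langle r,b\rangle|\le M(r)/64$.

*Step 2: all guards are selected.* Let $r$ be any later residual of $\mathcal A$. It is orthogonal to all guards, so $\langle r,Z\rangle=0$ by (3.2). The last identity in (3.2) then gives
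$$
8t|\langle r,b\rangle|\le\max_l|\langle r,\theta_l\rangle|\le\tfrac32M(r).
$$

In both cases $t|\langle r,b\rangle|\le\frac3{16}M(r)$. Using (c), we obtain
$$
t\,S(r,u_j)\le2\big(|\langle r,\eta_j\rangle|+t|\langle r,b\rangle|\big)\le\tfrac58M(r)<M(r). \qquad\square
$$

### 4.3. All designs at once. Proof of Theorem 1.1

We call a block *good* if it is $E$-good for the family $E$ of all elements outside this block, and *bad* otherwise. These events are dependent for different blocks. However, a run selects at most $m$ elements, and this allows us to decouple them.

**Lemma 4.3.** *For a fixed design, the probability that all blocks are bad is at most $2\exp(-N^{1/4})$.*

*Proof.* By (3.4), the blocks are hidden independently, each with probability $(1-p)^m\ge e^{-2pm}\ge N^{-1/5}$. By Chernoff's inequality, at least $N^{0.7}/2$ blocks are hidden, except with probability $\exp(-N^{0.7}/8)$.

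Condition on positions of the spikes for which this holds. Put $q:=\lceil N^{1/4}\rceil$, and let $I$ be the set of the first $(2m+1)q$ hidden blocks.

For $J\subset I$ with $|J|=q$, let $E_J$ be the family of all elements outside the blocks of $J$. Given $E_J$, the blocks of $J$ are independent. By Lemma 4.2, they are all $E_J$-bad with probability at most $L^{-2q}$. The probability that this happens for some $J$ is at most
$$
\binom{(2m+1)q}{q}L^{-2q}\le\big(e(2m+1)L^{-2}\big)^q\le e^{-q}.
$$

It remains to find such a $J$ when all blocks are bad. For each block, consider its run $\mathcal A$ with $E$ consisting of all elements outside the block. Join two blocks of $I$ by an edge if the run of one selects an element of the other.

Each run selects at most $m$ elements, so every set of $k$ vertices spans at most $mk$ edges. Hence every subgraph has a vertex of degree at most $2m$, and the graph can be properly colored with $2m+1$ colors. Some color class contains a set $J$ of $q$ blocks.

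For a block of $J$, deleting the other blocks of $J$ changes neither its run nor the numbers $M(r)$ along that run. So every block of $J$ is $E_J$-bad. $\square$

The plain form admits infinitely many weights. We reduce them to finitely many by Warren's theorem [W], in the form given in [GJ]: for $\ell\ge m$, any $\ell$ real polynomials of degree at most $d$ in $m$ variables realize at most $(8ed\ell/m)^m$ sign patterns in $\{-,0,+\}^\ell$.

**Lemma 4.4.** *For each $\xi$, the positive weights can be divided into at most $\exp(5m^3\ln N)$ classes, which do not depend on the realization of $\Phi'$, so that in the plain form the set of good blocks is the same for all weights in a class.*

*Proof.* The elements of $\Phi'$ and the sums $\sum_ju_j$ take their values in a fixed set $A$ with $|A|\le4D+300\le N$.

Let $f,g,g_1,\dots,g_k\in A^\xi$, where $k<m$ and $g_1,\dots,g_k$ are linearly independent. Let $r$ be the residual of $f$ after projection onto their span. By the Schur complement formula,
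$$
\langle r,g\rangle=\Delta_g(w)/\Delta(w).
$$
Here $\Delta>0$ is the Gram determinant of $g_1,\dots,g_k$ (equal to $1$ if $k=0$). The numerator $\Delta_g$ is this determinant bordered by $f$ and $g$, and it is a polynomial in $w$ of degree at most $m$.

Whether $r=0$ does not depend on $w$. All selections in the runs, and all inequalities (4.2), are determined by the signs of the polynomials $\Delta_g^2-\Delta_{g'}^2$ and $t^2\Delta_g^2-\Delta_{g'}^2$. Over all choices of the vectors there are at most $\ell=2mN^{m(m+2)}$ such polynomials, each of degree at most $2m$. They realize at most $(16e\ell)^m\le\exp(5m^3\ln N)$ sign patterns. $\square$

*Proof of Theorem 1.1.* For each $\xi$ take the normalized design and one plain design from each class in Lemma 4.4. This gives at most $\exp(L^4)$ designs, and $L^4$ is much smaller than $N^{1/4}$. By Lemmas 3.2, 4.1 and 4.3, there is a realization in which $\Phi_N\in\mathcal B(R_1,R_2)$ and every design with $m>\frac16\ln N$ satisfying (1.4) has a good block. Fix this realization.

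First let $m\le\frac16\ln N$. Then $257^m<N/2$, so two base elements coincide on $\xi$. Their difference is a nonzero function $f\in\Sigma_2(\Phi_N)$ that vanishes on $\xi$. All $G_k$ are zero, and (1.5) holds.

Now let $m>\frac16\ln N$. Take a good block and put $f:=H^{-1}\sum_ju_j\in\Sigma_v(\Phi_N)$. At each step, the element selected by the run $\mathcal A$ has score $M(r)$. By (4.2), this is at least $t$ times the largest score in the whole dictionary. So $\mathcal A$ is a realization of the WOMP for $\Phi_N$. For $t=1$, the strict inequality in (4.2) shows that it is the OMP with the least-index rule.

This realization never selects a target of the block. Hence $n$ coefficients of $f-G_k$ with respect to $\Phi_N$ are equal to $1$, and (1.1) gives
$$
\|f-G_k\|_2\ge R_1\sqrt n\qquad\text{for all }k .
$$
On the other hand, $f$ vanishes at the spikes and $|f|=H^{-1}(n/\kappa)^{1/2}$ elsewhere. Thus
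$$
\|f\|_2\le H^{-1}(n/\kappa)^{1/2}=(2/a_1)^{1/2}R_1\sqrt n .
$$
This proves (1.5). $\square$

## 5. Upper bounds. Discussion

### 5.1. The upper bound for the WOMP

We explain how the bound quoted after Theorem 1.1 follows from known results. We use the following Hilbert space case of [T, Theorem 2.8].

Let a normalized dictionary $\{g_i\}$ satisfy, for all $A\subset B$ with $|A|\le v$ and $|B|\le s$ and all coefficients,
$$
\Big\|\sum_{i\in A}c_ig_i\Big\|\le V\Big\|\sum_{i\in B}c_ig_i\Big\|,\qquad \sum_{i\in A}|c_i|\le V|A|^{1/2}\Big\|\sum_{i\in B}c_ig_i\Big\|. \tag{5.1}
$$
Then after $k=\lceil Ct^{-2}V^2\ln(V+1)v\rceil$ iterations the WOMP attains the best $v$-term error up to an absolute factor, provided that $v+k\le s$.

Let $\Phi_N\in\mathcal B(R_1,R_2)$. Under (1.2), with high probability the random points satisfy $\frac12\|h\|_2^2\le\|h\|_\xi^2\le\frac32\|h\|_2^2$ for all $h\in\Sigma_s(\Phi_N)$ [DT, Theorem 1.1]. The normalized restriction of $\Phi_N$ then satisfies (5.1) with $V=\sqrt3\,U$.

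So one may take $s$ of order $t^{-2}U^2\ln(U+1)v$ in [MMRT, Theorem 1.1]. In the range (1.3) we have $s\le N$, $Ks\le CQ\ln Q$ and $\ln\ln N\le\ln Q$. Therefore (1.2) holds for $m\ge CQ\ln N\ln^4Q$.

### 5.2. Comparison with $\ell_1$ minimization. Proof of Corollary 1.1

Apply Theorem 1.1 with $t=R_2=1$, $R_1=K^{-1/2}$ and $N=\lceil(K^2v)^{C_0}\rceil$. For large $K$ we have $\ln N\le c_0Kv$, so (1.3) holds. This proves (i).

Part (ii) is a routine consequence of [BDJR, Theorem 1.1], which we use in the following form. Let $|\varphi_j|\le1$, $h_a:=\sum_ja_j\varphi_j$ and $s\ge1$. If $m\ge Cs\ln(eN)\ln^2(2s)$, then with probability at least $1-2e^{-cm/s}$ independent random points $\xi^1,\dots,\xi^m$ with distribution $\mu$ satisfy
$$
\frac1m\sum_{i=1}^mh_a(\xi^i)^2\ge\frac12\qquad\text{whenever }\|h_a\|_2=1\text{ and }\|a\|_{\ell_1}\le\sqrt s .
$$
Take $s=4Kv$. Suppose that $a\neq0$ carries at least half of its $\ell_1$ norm on $v$ coordinates. Then
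$$
\|a\|_{\ell_1}\le2\sqrt v\,|a|\le\sqrt s\,\|h_a\|_2 ,
$$
so $h_a$ does not vanish on the sample. This is the null space property of order $v$. It implies that every $v$-sparse coefficient vector is the unique $\ell_1$ minimizer among the vectors with the same samples [FR, Chapter 4]. Since $\ln N\le C\ln(Kv)$, (ii) follows. $\square$

### 5.3. Comments

**Random points.** Independent uniform points of our set $\Omega$ are distinct with probability at least $1-m^2N^{-4}$. So in the random setting of [MMRT], under (1.4), the conclusion of Theorem 1.1 holds with at least this probability.

**What is not proved.** Theorem 1.1 is a worst-case statement about the class $\mathcal B(R_1,R_2)$. It gives no lower bound for particular systems such as the oversampled Fourier dictionary. For $t<1$ it exhibits one failing realization, which is enough to show the sharpness of results stated for all realizations. We do not treat the normalized form with unequal weights. Finally, the exact logarithmic factor remains open: for $v\ge\ln N$, our lower bound and the upper bound of Subsection 5.1 differ by a factor of order $\ln^4Q$.

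## References

[AS] K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, arXiv:2006.14571.

[BLLMR] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, Proc. FOCS, 2019.

[BDJR] S. Brugiapaglia, S. Dirksen, H.C. Jung and H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, Appl. Comput. Harmon. Anal. **53** (2021), 231–269.

[DT] F. Dai and V. Temlyakov, Random points are good for universal discretization, J. Math. Anal. Appl. **529** (2024), 127570.

[FKT] D. Foster, H. Karloff and J. Thaler, Variable selection is hard, Proc. COLT, 2015.

[FR] S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[GJ] P. Goldberg and M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning **18** (1995), 131–148.

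[LT] E. Livshitz and V. Temlyakov, Sparse approximation and recovery by greedy algorithms, IEEE Trans. Inform. Theory **60** (2014), 3989–4000.

[LW] N. Littlestone and M. Warmuth, Relating data compression and learnability, technical report, 1986.

[MMRT] M. Makurin, Yu. Malykhin, K. Ryutin and V. Temlyakov, Some theoretical and practical results on noisy signals recovery, arXiv:2609.11765.

[R] H. Rauhut, On the impossibility of uniform sparse reconstruction using greedy methods, Sampl. Theory Signal Image Process. **7** (2008), 197–215.

[SGJN] R. Somani, C. Gupta, P. Jain and P. Netrapalli, Support recovery for orthogonal matching pursuit: upper and lower bounds, Adv. Neural Inf. Process. Syst. **31** (2018).

[T] V. Temlyakov, Sparse approximation and recovery by greedy algorithms in Banach spaces, Forum Math. Sigma **2** (2014); arXiv:1303.6811.

[TG] J. Tropp and A. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Trans. Inform. Theory **53** (2007), 4655–4666.

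[W] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. **133** (1968), 167–178.

[Z] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory **57** (2011), 6215–6221.
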